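# Uniform preconditioning of Stieltjes matrices with nearly minimal communication per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Stieltjes matrix distributed over $N$ processors by an overlapping decomposition with at most $m$ interface nodes per processor. No mesh is assumed and the size of the entries is unrestricted.

When $N\le m^k$ with $k$ fixed, we prove that some preconditioner gives a bounded condition number and is applied in a bounded number of communication steps, each processor exchanging $O(m)$ numbers. For arbitrary $N$, we obtain condition number at most 2 with $O(m)$ numbers per processor and $O(1+\log N/\log m+\log\log m)$ steps, the constants being absolute. Messages may join any two processors. Arithmetic is exact, and neither local computation nor the set-up is counted.

The first result rests on a uniform bound for the two-level Schwarz method on suitable subdomains, with each unknown represented at most three times. The second construction also gives every Stieltjes matrix an approximate inverse that, once computed, is applied with linear work and logarithmic depth.

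**keywords:** iterative methods, communication cost, preconditioning, Schwarz methods.

**AMS classification:** 65F08, 65F10, 65N55, 65Y05.

## 1 Introduction

On a parallel computer, an unpreconditioned conjugate gradient iteration needs little communication: one exchange of interface values and two global sums. A good preconditioner must carry information across the whole problem, and the savings in iterations may be lost in extra messages and synchronization points.

Notay [13] studied this conflict algebraically. He represented some unknowns on several processors, and gave conditions under which a factorized preconditioner needs only exchanges like those of the unpreconditioned scheme. He also put additive Schwarz methods in this framework, and observed that their coarse correction can be expensive when there are many subdomains. His theorems do not say how well a preconditioner with so little communication can converge, in particular on unstructured problems.

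Here we show that it can converge uniformly for every Stieltjes matrix, provided that the number of processors is at most a fixed power of the interface size. In this range, and after the set-up, computing one digit of $A^{-1}b$ takes the communication of one unpreconditioned iteration up to a constant factor, both in volume and in synchronization points. With no restriction on the number of processors, the same holds with an additional doubly logarithmic number of steps. As in [13], the basic device is replication. However, the additional copies are placed according to the entries of the matrix, possibly on distant processors.

Two lines of earlier work are close to ours. Classical Schwarz theory [17] gives uniform bounds under assumptions on the geometry and the coefficients. Spectral coarse spaces [1, 10, 16] remove many of these assumptions, but their dimension is then the outcome of local eigenvalue problems and need not be small.

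For general diagonally dominant matrices, Peng and Spielman [14] obtained polylogarithmic depth with nearly linear work. Lee, Peng and Spielman [12] proved the existence of preconditioners with linear work and depth $O(\log n\,(\log\log n)^2)$, using a logarithmic number of successive levels. Distributed solvers are developed in [2, 7]. These four papers also give efficient set-up algorithms, which we do not. We know of no earlier result that combines a bounded condition number, a bounded number of steps and linear volume for general Stieltjes matrices.

The paper is organized as follows. Section 2 recalls the framework and states the main results, which are proved in Section 3. Section 4 gives applications. Section 5 contains lower bounds and the questions left open.

## 2 Communication cost of preconditioned schemes

A Stieltjes matrix is a symmetric positive definite (SPD) matrix with nonpositive offdiagonal entries. Its inverse is nonnegative, and its principal submatrices and Schur complements are Stieltjes matrices.

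We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and $\kappa$ for the ratio of extreme eigenvalues. The symbol $\log$ is the binary logarithm. The constants $C$ and $c$, and those implied by $O(\cdot)$, are positive and absolute.

Following [13], let $P_p\subset[1,n]$ be the set of nodes on processor $p$, for $p=1,\dots,N$. The covering $(P_p)$ is *compatible* with $A$ if $a_{ij}\ne0$ implies that $i$ and $j$ lie in a common $P_p$. An *interface node* is one that belongs to several sets.

Let $\mathcal L$ be the boolean matrix that sends the value at each node to all its copies. A vector $\hat x$ of local values is a *replicated* representation of $x$ if $\hat x=\mathcal Lx$, and a *distributed* one if $x=\mathcal L^t\hat x$. The exchange $\Sigma=\mathcal L\mathcal L^t$ converts the second kind into the first.

For a compatible covering, multiplication by $A$ takes a replicated vector to a distributed one without communication [13]. Apart from inner products, all communication lies in the preconditioning step

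$$\hat g=\mathcal LZ\mathcal L^t\,\hat r ,\tag{2.1}$$

where $Z$ is the inverse of the preconditioner.

An *implementation* of $Z$ is a fixed sequence of local linear operations and communication steps that performs (2.1). Its coefficients are computed beforehand. In one step, each processor may send real numbers to any others, each number having one recipient. The *volume* is the largest count of numbers sent and received by one processor over all steps together.

Throughout, $N\ge2$, the integer $m\ge2$ bounds the number of interface nodes on each processor, and

$$k=\lceil \log N/\log m\rceil .$$

By Lemma 1 below, an unpreconditioned iteration can be performed in $O(k)$ steps with volume $O(m)$. Our main result should be compared with this cost.

**Theorem 1**
*Let $A$ be a Stieltjes matrix and $(P_p)$ a compatible covering.*

*(1) There is an SPD matrix $Z$ with $\kappa(ZA)\le(Ck)^{2k}$ that has an implementation with at most $Ck$ steps and volume at most $C^km$.*

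*(2) There is an SPD matrix $Z$ with $\kappa(ZA)\le2$ that has an implementation with at most $C(k+\log\log m)$ steps and volume at most $Cm$.*

In part (1), the only communications are three exchanges of type $\Sigma$, on enlarged sets of replicated variables. The construction uses the following theorem. For a node set $\Omega$, let $R_\Omega$ be the restriction to $\Omega$ and $A_\Omega=R_\Omega AR_\Omega^t$.

**Theorem 2**
*Let $A$ be a Stieltjes matrix of order $n$ and $s\ge2$ an integer. There is a covering of $[1,n]$ by sets $\Omega$ of at most $s$ nodes, each node lying in at most three sets, with the following property. For every $\delta\in(0,1]$ there is a matrix $V$ with at most $3n/s^{1-\delta}$ columns, which are linearly independent, such that*

$$c\,\delta\,A^{-1}\preceq\sum_\Omega R_\Omega^tA_\Omega^{-1}R_\Omega+V(V^tAV)^{-1}V^t\preceq7A^{-1}.\tag{2.2}$$

*These inequalities remain true if the sets are divided into groups and each group is replaced by its union.*

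Part (2) uses a different reduction, which is more accurate and whose coarse matrix is again a Stieltjes matrix. Terms involving empty matrices are understood to be zero.

**Theorem 3**
*There is an absolute constant $\gamma\ge1$ with the following property. For every Stieltjes matrix $A$ of order $n$ and every $q\ge2$, there are a Stieltjes matrix $A'$ of order at most $n/q$, a symmetric matrix $X$ and a matrix $T$ such that*

$$A^{-1}\preceq X+T^tA'^{-1}T\preceq(1+1/q)\,A^{-1},\tag{2.3}$$

*where $X$ and $T$ have at most $q^\gamma$ nonzero entries in each row and each column.*

**Remark 1**
The constants produced by the proofs are large. The results determine orders of magnitude for the communication and are not proposed as practical algorithms.

## 3 Theoretical results

We begin with two lemmas on implementation. We then prove Theorem 2 and part (1) of Theorem 1, followed by Theorem 3 and part (2).

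We shall use the following packing rule. Items of size at most $s$ and total size $\sigma$ can be divided into $d$ groups, each of size at most $\sigma/d+s$: always add the next item to the smallest group.

A *circuit* is an acyclic directed graph in which each vertex other than an input holds a fixed linear combination of its predecessors. We require at most $m$ incoming and $m$ outgoing arcs at each vertex. The size is the number of arcs and the depth is the length of a longest path.

**Lemma 1**
*(1) A matrix with $z$ nonzero entries, at most $d$ in each row and column, is applied by a circuit of size $O(z)$ and depth $O(1+\log d/\log m)$.*

*(2) Consider a circuit of size $z$ and depth $t$ whose inputs and outputs reside on prescribed processors, at most $v$ on each. It can be executed in $t+2$ steps with volume $O(z/N+m+v)$.*

*(3) An exchange $\Sigma$ with at most $v$ copies on each processor can be performed in $O(k)$ steps with volume $O(m+v)$.*

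*Proof.* For (1), use an $m$-ary tree to copy each input and another to form each sum.

For (2), assign the vertices to processors by the packing rule. The size of a vertex is its number of incident arcs, including any transfer from or to a prescribed processor. Sizes are at most $2m+2$ and total at most $2z+Nv$. Then evaluate the vertices in order of depth.

For (3), apply (1) and (2) to $\mathcal L^t$ and $\mathcal L$, with $z\le Nv$ and $d\le N$. □

**Lemma 2**
*For a compatible covering, let $S$ be the Schur complement of $A$ on the set $\Gamma$ of interface nodes. Suppose that $\lambda S^{-1}\preceq Z_\Gamma\preceq\lambda'S^{-1}$, with $0<\lambda\le1\le\lambda'$. Then some $Z$ with $\lambda A^{-1}\preceq Z\preceq\lambda'A^{-1}$ can be implemented with the same communication as $Z_\Gamma$.*

*Proof.* Let the index $0$ refer to the remaining nodes, and set

$$H=\begin{pmatrix}-A_{00}^{-1}A_{0\Gamma}\\ I\end{pmatrix},\qquad Z=\begin{pmatrix}A_{00}^{-1}&0\\0&0\end{pmatrix}+HZ_\Gamma H^t .$$

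For $Z_\Gamma=S^{-1}$ this is $A^{-1}$, which gives the inequalities.

By compatibility, a node that lies only in $P_p$ is coupled only to nodes of $P_p$. Hence $A_{00}^{-1}$ acts locally, $H^t$ acts locally on distributed vectors, and $H$ acts locally on replicated vectors. □

Theorems 2 and 3 are invariant under positive diagonal scaling. Let $\mathbf 1=(1,\dots,1)^t$. Scaling on both sides by $\operatorname{diag}(A^{-1}\mathbf 1)$, we may assume in their proofs, and in Lemmas 4 to 6, that $A\mathbf 1\ge0$. With $w_{ij}=-a_{ij}\ge0$ for $i\ne j$,

$$a(u):=u^tAu=\sum_{i<j}w_{ij}(u_i-u_j)^2+\sum_i(A\mathbf 1)_i\,u_i^2 .\tag{3.1}$$

The subdomains of Theorem 2 will be the supports of a partition of unity of least energy. Energy minimization with prescribed supports is familiar in multigrid [18]. Here the supports are free, subject only to bounds on their size and overlap.

To compare such partitions we need to remove a fourth copy of a node at bounded cost. We use a projection from a random centre. This idea goes back to Federer and Fleming, and was applied to constrained energy minimizers by Hardt, Kinderlehrer and Lin [9].

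Let $\mathcal S_d$ be the set of vectors $y\ge0$ in $\mathbb R^{3n+1}$ with $|y|_1=1$ and at most $d$ nonzero components.

**Lemma 3**
*There is a random map $\Psi:\mathcal S_4\to\mathcal S_3$, defined almost surely at each point, that fixes $\mathcal S_3$, does not enlarge supports, and satisfies*

$$\mathbb E\,|\Psi(y)-\Psi(y')|_1^2\le C_0\,|y-y'|_1^2$$

*with an absolute constant $C_0$.*

*Proof.* Let the $\xi_p$ be independent and uniform in $[1,2]$. Let $t(y)$ be the fourth largest of the numbers $y_p/\xi_p$, and put

$$z(y)=(y-t(y)\xi)_+ ,\qquad \Psi(y)=z(y)/|z(y)|_1 .$$

The vector $z(y)$ has at most three nonzero components, all in the support of $y$. It equals $y$ when $y\in\mathcal S_3$.

We have $|t(y)-t(y')|\le|y-y'|_1$, and at most eight components are involved. Hence $|z(y)-z(y')|_1\le17|y-y'|_1$, and

$$|\Psi(y)-\Psi(y')|_1\le34\,|y-y'|_1/|z(y)|_1 .$$

It remains to bound $\mathbb E|z(y)|_1^{-2}$ when $y$ has four nonzero components. Restrict all vectors to these components, so that $z=y-t\xi$ and $1\le|z|_1+8t$.

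If $|z|_1\le x<1/2$, then $t\ge1/16$. Thus $\xi$ is within Euclidean distance $16x$ of the line $\mathbb Ry$. The cube $[1,2]^4$ has diameter 2, so this event has probability at most $2\cdot\frac{4\pi}3(16x)^3$. Consequently $z\ne0$ almost surely, and $\mathbb E|z|_1^{-2}$ is bounded by an absolute constant. □

Call a map $\theta:[1,n]\to\mathcal S_3$ *admissible* if each component $\theta_p$ is nonzero at no more than $s$ nodes. The admissible maps form a compact set, which is nonempty because each node may be given its own component. Fix an admissible $\theta$ minimizing

$$\sum_{i<j}\varepsilon_{ij},\qquad \varepsilon_{ij}=w_{ij}\,|\theta(i)-\theta(j)|_1^2\le4w_{ij}.$$

Let $D$ be the diagonal matrix with entries $\sum_{j\ne i}\varepsilon_{ij}$.

**Lemma 4**
*There is an absolute constant $C_1$ such that $f^tDf\le C_1a(f)$ for every $f\ge0$ with at most $s$ nonzero components.*

*Proof.* At least one component $p_0$ of $\theta$ vanishes identically. Given $\varphi\in[0,1]^n$ with at most $s$ nonzero components, put

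$$y(i)=(1-\varphi_i)\theta(i)+\varphi_ie_{p_0}\in\mathcal S_4 ,$$

where $e_{p_0}$ is a unit vector. Then $\Psi\circ y$ is almost surely admissible, and

$$|y(i)-y(j)|_1\le|\theta(i)-\theta(j)|_1+2|\varphi_i-\varphi_j| .$$

On passing from $\theta$ to $\Psi\circ y$, pairs with $\varphi_i=\varphi_j=0$ keep their energy, and pairs with $\varphi_i=\varphi_j=1$ lose all of it. Call the other pairs *transitional*. Minimality and Lemma 3 give, with $\Lambda=8C_0+1$,

$$\sum_{\max(\varphi_i,\varphi_j)>0}\varepsilon_{ij}\le\Lambda\sum_{\text{transitional}}\varepsilon_{ij}+\Lambda\sum w_{ij}(\varphi_i-\varphi_j)^2 .\tag{3.2}$$

All sums in this proof run over pairs $i<j$.

Let $\eta=1/(6\Lambda)$. For $\tau>0$, apply (3.2) to $\varphi_i=\psi_\tau(f_i)$, where

$$\psi_\tau(x)=\min\{1,(x-\tau)_+/(\eta\tau)\},$$

and integrate against $2\tau\,d\tau$.

For a given pair, write $x=\max(f_i,f_j)$ and $x'=\min(f_i,f_j)$. The pair occurs on the left when $\tau<x$, and is transitional when $x'/(1+\eta)<\tau<x$. The latter interval has measure

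$$x^2-\frac{x'^2}{(1+\eta)^2}\le2x(x-x'+\eta x)\le3\eta x^2+\frac{(x-x')^2}\eta .$$

Also, for every $v>0$,

$$\int_0^\infty\psi_\tau'(v)^2\,2\tau\,d\tau=\frac{2\ln(1+\eta)}{\eta^2}\le\frac2\eta .$$

Minkowski's inequality then gives $\int(\psi_\tau(x)-\psi_\tau(x'))^2\,2\tau\,d\tau\le2(x-x')^2/\eta$.

Using $\varepsilon_{ij}\le4w_{ij}$, we obtain

$$\sum\varepsilon_{ij}\max(f_i,f_j)^2\le\frac12\sum\varepsilon_{ij}\max(f_i,f_j)^2+36\Lambda^2a(f).$$

Since $f^tDf=\sum\varepsilon_{ij}(f_i^2+f_j^2)$, the lemma holds with $C_1=144\Lambda^2$. □

The next lemma passes from vectors of small support to a subspace of small codimension. It is a weighted form of the relation between small-set expansion and eigenvalue counts found by Arora, Barak and Steurer [3]. The proof adapts Grigor'yan's truncation of the heat kernel [8]. Supports are measured here by cardinality, while the weights are arbitrary.

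**Lemma 5**
*Let $M=\operatorname{diag}(\mu_i)$ be positive definite. Suppose that $f^tMf\le a(f)$ for all $f\ge0$ with at most $s$ nonzero components. Then, for every $\delta>0$, at most $3n/s^{1-\delta}$ eigenvalues of $M^{-1}A$ lie in $(0,\delta]$.*

*Proof.* Let $Q(t)=\exp(-tM^{-1}A)$. This matrix is nonnegative, $Q(t)\mathbf 1\le\mathbf 1$, and $MQ(t)$ is symmetric. If $g$ is the $j$th column of $Q(t/2)$, then

$$g^tMg=\mu_jQ(t)_{jj},\qquad a(g)=-\mu_jQ'(t)_{jj},\qquad \mathbf 1^tMg\le\mu_j .$$

Put $\sigma_j=\mathbf 1^tg$, so that $\sum_j\sigma_j\le n$. The vector $f=(g-(\sigma_j/s)\mathbf 1)_+$ has at most $s$ nonzero components, and $f_i^2\ge g_i^2-2\sigma_jg_i/s$. By (3.1) and the hypothesis,

$$a(g)\ge a(f)\ge f^tMf\ge g^tMg-2\sigma_j\mu_j/s .$$

Divide by $\mu_j$ and sum over $j$. The trace $z(t)$ of $Q(t)$ satisfies $-z'\ge z-2n/s$ and $z(0)=n$. Hence $z(\ln s)\le3n/s$. Each eigenvalue in $(0,\delta]$ contributes at least $s^{-\delta}$ to $z(\ln s)$. □

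*Proof of Theorem 2.* Take as subdomains the nonempty supports of the $\theta_p$. By Lemma 4, the matrix

$$M=\tfrac12\left(D/C_1+\lambda_{\min}(A)I\right)$$

satisfies the hypothesis of Lemma 5. Let the columns of $V$ be a basis of eigenvectors of $M^{-1}A$ for the eigenvalues in $(0,\delta]$.

Let $Z$ be the middle term of (2.2). The standard identity for additive methods [17, Chapter 2] reads

$$u^tZ^{-1}u=\min\sum_{p\ge0}a(u_p).\tag{3.3}$$

The minimum is over all splittings $u=\sum_{p\ge0}u_p$ with $u_0$ in the range of $V$ and $u_p$ supported in the $p$th subdomain.

Write $u=u_0+v$, where $u_0$ is the $A$-orthogonal projection of $u$ on the range of $V$. Then $v^tMv\le a(v)/\delta$. Put $(u_p)_i=\theta_p(i)v_i$ for $p\ge1$. Since

$$|\theta(i)v_i-\theta(j)v_j|_2\le|v_i-v_j|+|v_j|\,|\theta(i)-\theta(j)|_1 ,$$

formula (3.1) gives

$$\sum_{p\ge1}a(u_p)\le2a(v)+2v^tDv\le(2+4C_1/\delta)\,a(v).$$

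As $a(u)=a(u_0)+a(v)$, the lower bound in (2.2) follows from (3.3).

For any vectors $u_p$ supported in the subdomains, at most six are nonzero on a given pair of nodes. Hence $a(\sum_{p\ge1}u_p)\le6\sum_{p\ge1}a(u_p)$. By (3.3) without coarse space, the sum over $\Omega$ in (2.2) is at most $6A^{-1}$. The coarse term is at most $A^{-1}$.

Finally, when sets are grouped, add the corresponding components of $\theta$. This increases neither $|\theta(i)-\theta(j)|_1$ nor the number of sets containing a node, so both estimates persist. □

*Proof of Theorem 1 (1).* By Lemma 2 it suffices to treat $S$, whose order is at most $Nm$. Put

$$L=2k,\qquad d=\lceil N^{1/L}\rceil,\qquad \delta=\frac1{2k+2},\qquad \nu_j=4^jd^{L-j}m .$$

Then $d\le2\sqrt m$ and $N\le d^L\le4^kN$.

We construct a tree of node sets with root $\Gamma$, in which the sets at level $j$ have at most $\nu_j$ nodes. Given a nonempty set $\Omega$ at level $j<L$, apply Theorem 2 to $S_\Omega$ with $s=\nu_j/d$. The resulting sets have total size at most $3\nu_j$. The packing rule groups them into $d$ unions of size at most $4s=\nu_{j+1}$. These are the children of $\Omega$.

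Since $s\le4^Ld^Lm\le(64m)^{k+1}$, the corresponding coarse basis $V_\Omega$ has at most

$$3\nu_j/s^{1-\delta}=3d\,s^\delta\le48m$$

columns. Define

$$Z_\Gamma=\sum_{\Omega\text{ leaf}}R_\Omega^tS_\Omega^{-1}R_\Omega+\sum_{\Omega\text{ not a leaf}}R_\Omega^tV_\Omega(V_\Omega^tS_\Omega V_\Omega)^{-1}V_\Omega^tR_\Omega .$$

We may assume $c\le1$. Applying (2.2) inductively from the leaves gives

$$(c\delta)^LS^{-1}\preceq Z_\Gamma\preceq7^LS^{-1},$$

which proves the bound on the condition number.

There are at most $4^kN$ leaves, each with at most $16^km$ nodes. Assign at most $4^k$ leaves to each processor. Give that processor a copy of their nodes, and a copy of the coarse variables of all their ancestors. It then holds at most $C^km$ copies. For each nonleaf $\Omega$ and each $i\in\Omega$, designate one leaf below $\Omega$ that contains $i$.

Given a distributed vector $b$, with the new copies set to zero, proceed as follows.

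1. Exchange the node values, so that $b$ is replicated.
2. On each leaf, form the contributions of its designated nodes to the vectors $V_\Omega^tR_\Omega b$. These vectors are now distributed, and a second exchange replicates them.
3. Solve each coarse system on every processor that holds its variables. Evaluate the coarse corrections at the designated nodes, and add the solutions of the leaf systems. This gives a distributed representation of $Z_\Gamma b$, which a third exchange replicates.

Lemma 1 (3) bounds the cost of the three exchanges. □

We turn to Theorem 3. Regard (3.1) as the energy of a weighted graph with an additional node $0$, at which all vectors vanish. The edge $\{i,0\}$ has weight $(A\mathbf 1)_i$, and edges of zero weight are omitted. This graph is connected because $A$ is nonsingular.

We have $A=G^tG$, where the row of $G$ for the edge $\alpha=\{i,j\}$ is $\sqrt{w_\alpha}(e_i-e_j)^t$, with $e_0=0$. For a partition of $[1,n]$ into fine nodes $F$ and coarse nodes $K$, write $G=(G_F\ \ G_K)$. The next lemma uses Vaidya's spanning tree argument; see [5].

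**Lemma 6**
*Suppose that every node other than $0$ has degree at most 3. Given an integer $t\ge1$, any set of coarse nodes can be enlarged by at most $n/t$ nodes so that the following holds. Some rows of $G_F$ form a nonsingular square matrix $G_*$, block diagonal up to permutations with blocks of order at most $t$, and*

$$A_F\preceq6t^2\,G_*^tG_* .$$

*Proof.* Merge $0$ and the given coarse nodes into a root. Take a spanning tree of maximum weight, breaking ties by a fixed order.

While some nonroot node has at least $t$ remaining descendants, itself included, select a deepest such node and cut off its subtree. At most $n/t$ nodes are selected. Deleting them and the root from the original tree leaves components with fewer than $t$ nodes.

Make the selected nodes coarse, merge them into the root, and take the maximum spanning tree again. Its edges belong to the first tree, because an edge whose ends were joined by a path of heavier edges is still rejected after merging. Thus its branches at the root have at most $t$ nodes. Let $G_*$ consist of the rows of its edges.

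The ends of any edge meeting $F$ are joined by a tree path of at most $2t$ edges, each at least as heavy as that edge. A tree edge lies on at most $3t$ such paths, since each has an end below it. The Cauchy–Schwarz inequality along the paths gives the result. □

We shall use two published results.

**(S)** Batson, Spielman and Srivastava [4]. Given finitely many $v_i\in\mathbb R^n$ and $\eta\in(0,1)$, there are weights $x_i\ge0$, of which $O(n/\eta^2)$ are nonzero, such that

$$\sum v_iv_i^t\preceq\sum x_iv_iv_i^t\preceq(1+\eta)\sum v_iv_i^t .$$

**(R)** Kyng, Luh and Song [11]. Given finitely many vectors $v_i$ and independent real random variables $\xi_i$ with finite support, some outcome satisfies

$$\Big\|\sum(\xi_i-\mathbb E\xi_i)v_iv_i^t\Big\|\le4\,\Big\|\sum\operatorname{Var}(\xi_i)(v_iv_i^t)^2\Big\|^{1/2}.$$

The use of random coarse nodes to shorten random walks is taken from [6]. Bounds on the entries of the projection $\Pi$ below, depending logarithmically on $n$, appear in [15]. We need bounds independent of $n$.

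*Proof of Theorem 3.* It suffices to obtain two-sided bounds with ratio at most $1+1/q$, since $X$ and $A'$ may be rescaled.

*Reduction to degree three.* Apply (S) to the rows of $G$ with $\eta=1/(10q)$. Replace each node other than $0$ by a path with one node for each incident edge, and identify the original node with the first node of its path.

As the weights on these paths tend to infinity, the submatrix of the new inverse on the original nodes tends to the inverse of the sparsified matrix. This follows from the formula $b^tA^{-1}b=\max_u(2b^tu-a(u))$. Fix weights for which the two agree within a factor $1+\eta$.

The new graph has $O(q^2n)$ nodes. Applying the theorem to it with parameter $Cq^3$, and taking submatrices of $X$ and $T$, proves the theorem for $A$. We therefore assume that all nodes other than $0$ have degree at most 3.

*Choice of the coarse nodes.* Let $t=\lceil7q\rceil$. Consider the random walk that chooses each incident edge with probability proportional to its weight. For $i,j\in F$, let $h_{ij}$ be the probability that the walk from $i$ visits $j$ before entering $K\cup\{0\}$. Put $h_{ij}=0$ for other pairs. Enlarging $K$ cannot increase these numbers.

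First put each node in $K$ independently with probability $1/t$. The first $\nu$ distinct nodes of a given walk all avoid $K$ with probability $(1-1/t)^\nu$. Hence $\mathbb E\sum_jh_{ij}\le t$ for each $i$, and some choice satisfies

$$t\,\#K+t^{-1}\sum_{i,j}h_{ij}\le2n .$$

Add to $K$ the at most $4n/t$ nodes whose row or column sum in $(h_{ij})$ exceeds $t^2$. Then apply Lemma 6. The final set satisfies $\#K\le7n/t\le n/q$, and all row and column sums of $(h_{ij})$ are at most $t^2$. Let $A'$ be the Schur complement of $A$ on $K$.

*A bound on the projection.* Let $\Pi=G_FA_F^{-1}G_F^t$ and $\rho=6t^2$. We claim that the absolute row sums of the symmetric matrix $\Pi$ are at most $\rho$.

Write $A_F^{-1}=(g_{ij})$, extended by zero outside $F$. For $j\in F$ we have $h_{ij}=g_{ij}/g_{jj}$, since both sides are harmonic in $i$ on $F\setminus\{j\}$ and agree elsewhere. The Markov property gives $h_{il}\ge h_{ij}h_{jl}$, and hence $g_{il}\ge h_{ij}g_{jl}$. For an edge $\beta=\{j,l\}$, it follows that

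$$w_\beta(g_{ij}-g_{il})\le h_{ij}\,w_\beta(g_{jj}-g_{jl})\le h_{ij}.$$

The last inequality holds because the numbers $w_\beta(g_{jj}-g_{jl})$, over the edges at $j$, are nonnegative and sum to 1. For $j\notin F$ the leftmost term is nonpositive, so it is again at most $h_{ij}$.

Applying this at both ends of $\beta$ and both ends of an edge $\alpha$ gives

$$\sqrt{w_\beta/w_\alpha}\;|\Pi_{\alpha\beta}|\le\sum_{i\in\alpha,\ j\in\beta}h_{ij}.$$

Interchanging $\alpha$ and $\beta$ and averaging, we get $|\Pi_{\alpha\beta}|\le\frac12\sum_{i\in\alpha,j\in\beta}(h_{ij}+h_{ji})$. The degree bound now proves the claim.

*Rounding.* Put $\zeta=1/(30q\rho)$ and $\omega=\zeta^2/(64\rho)$. For each nonzero $\Pi_{\alpha\beta}$, let $\xi_{\alpha\beta}$ be the unbiased random rounding of $|\Pi_{\alpha\beta}|$ to an adjacent multiple of $\omega$. Its variance is at most $\omega|\Pi_{\alpha\beta}|$. Apply (R) to the vectors

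$$v_{\alpha\beta}=\begin{pmatrix}e_\alpha\\ \operatorname{sign}(\Pi_{\alpha\beta})\,e_\beta\end{pmatrix}.$$

They have squared length 2, and $\|\sum|\Pi_{\alpha\beta}|v_{\alpha\beta}v_{\alpha\beta}^t\|\le2\rho$. So some outcome has error at most $8\sqrt{\omega\rho}=\zeta$.

For this outcome, set $\tilde\Pi_{\alpha\beta}=\operatorname{sign}(\Pi_{\alpha\beta})\xi_{\alpha\beta}$. The offdiagonal block of the error shows that $\|\tilde\Pi-\Pi\|\le\zeta$. Its diagonal shows that the absolute row and column sums of $\tilde\Pi$ are at most $\rho+\zeta$. Thus each row and column of $\tilde\Pi$ has at most $(\rho+\zeta)/\omega=q^{O(1)}$ nonzero entries.

*The approximation.* Let $U$ be $G_*^{-t}$, completed by zero rows for the other edges. By Lemma 6,

$$G_F^tU=I,\qquad U^tU\preceq\rho A_F^{-1},\qquad \|I-UG_F^t\|\le2\sqrt\rho .$$

Define

$$\Phi=U+(I-UG_F^t)\tilde\Pi U,\qquad b^tXb=|\Phi b_F|^2,\qquad Tb=b_K-G_K^t\Phi b_F .$$

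Every factor has $q^{O(1)}$ nonzero entries in each row and column, and hence so do $X$ and $T$.

With $\Pi$ in place of $\tilde\Pi$, the matrix $\Phi$ becomes $\Phi_0=G_FA_F^{-1}$. Block elimination gives

$$b^tA^{-1}b=|\Phi_0b_F|^2+\|b_K-G_K^t\Phi_0b_F\|_{A'^{-1}}^2 .\tag{3.4}$$

The error $y=(\Phi-\Phi_0)b_F$ satisfies

$$G_F^ty=0,\qquad |y|\le2\rho\zeta\,|\Phi_0b_F|\le2\rho\zeta\,(b^tA^{-1}b)^{1/2}.$$

Applying (3.4) to the vector $G^ty$ gives $\|G_K^ty\|_{A'^{-1}}^2=y^tGA^{-1}G^ty\le|y|^2$. By the triangle inequality,

$$\left|\big(b^t(X+T^tA'^{-1}T)b\big)^{1/2}-(b^tA^{-1}b)^{1/2}\right|\le\sqrt2\,|y|\le\frac{(b^tA^{-1}b)^{1/2}}{10q}.$$

The ratio of the resulting bounds is $\big(\frac{10q+1}{10q-1}\big)^2\le1+1/q$. □

*Proof of Theorem 1 (2).* Let $A_0$ be any Stieltjes matrix, of order $n_0\ge1$. Put $q_{j+1}=q_j^{1+1/(2\gamma)}$, where the absolute constant $q_0\ge4$ is large enough that $\prod_j(1+1/q_j)\le2$.

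Apply Theorem 3 to $A_j$ with parameter $q_j$. This gives $X_j$, $T_j$ and a matrix $A_{j+1}$ of order $n_{j+1}\le n_j/q_j$. Stop at the first $J$ with $n_J=0$, and define

$$Z_j=X_j+T_j^tZ_{j+1}T_j,\qquad j=J-1,\dots,0 .$$

By induction, $A_0^{-1}\preceq Z_0\preceq2A_0^{-1}$.

By Lemma 1 (1), level $j$ is realized with size $O\big(n_0q_j^\gamma/(q_0\cdots q_{j-1})\big)$. The ratio of two consecutive bounds is $q_j^{-1/2}\le1/2$, so the total size is $O(n_0)$.

The depth of level $j$ is $O(1+\log q_j/\log m)$. Only $O(1+\log\log m)$ levels have $q_j<m$. Moreover $q_0\cdots q_{J-2}\le n_0$ and $q_{j+1}\le q_j^2$, so that $\sum_{j<J}\log q_j\le3\log n_0+\log q_0$. Thus $Z_0$ has a circuit of

$$\text{size }O(n_0)\quad\text{and depth }O\left(1+\log\log m+\frac{\log n_0}{\log m}\right).\tag{3.5}$$

Now take $A_0=S$, for which $n_0\le Nm$. Precede the circuit by $\mathcal L^t$ and follow it by $\mathcal L$, both restricted to the interface. This adds size $O(Nm)$ and depth $O(k)$. Lemma 1 (2) and Lemma 2 complete the proof. □

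## 4 Applications

For fixed $k$, the conjugate gradient method with the preconditioner of Theorem 1 (1) reduces the energy norm of the error by a factor $\epsilon\le1/2$ in $O_k(\log(1/\epsilon))$ iterations. The whole solution phase therefore takes $O_k(\log(1/\epsilon))$ communication steps and volume $O_k(m\log(1/\epsilon))$, with constants depending only on $k$.

Theorem 1 also applies to an SPD matrix that is spectrally equivalent to a Stieltjes matrix compatible with the covering. The condition number is multiplied by the equivalence ratio.

An example is scalar diffusion, discretized by linear finite elements on a shape-regular mesh, with a positive coefficient that is constant on each element. Each element matrix is equivalent to a multiple of the Laplacian of the complete graph on its vertices. Any distribution of the elements gives a compatible covering. For fixed $k$, the bounds are therefore independent of coefficient jumps, mesh grading and the shape of the subdomains.

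Taking $m=2$ in (3.5) gives a result on arithmetic complexity.

**Corollary 1**
*For every Stieltjes matrix $A$ of order $n\ge2$, there is a matrix $Z$ with $A^{-1}\preceq Z\preceq2A^{-1}$ that is applied by $O(n)$ additions and multiplications by precomputed constants, in parallel depth $O(\log n)$.*

This removes the factor $(\log\log n)^2$ from the depth in [12]. The number of levels in the construction is only $O(1+\log\log n)$.

## 5 Lower bounds and open questions

The following theorem shows that the volume $m$ and, in the worst case, the order $k$ of the number of steps cannot be improved.

**Theorem 4**
*Let an SPD matrix $Z$ have an implementation with $t$ steps and volume $v$.*

*(1) For every covering, $v$ is at least the largest number of interface nodes on a processor.*

*(2) Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $N+1$, with $P_p=\{p,p+1\}$. Then*

$$(v+1)^t\ge\frac N{5\,\kappa(ZA)} .$$

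*The same holds for a direct sum of copies of this matrix, each distributed in this way.*

*Proof.* (1) Suppose that processor $p$ has more than $v$ interface nodes. Consider inputs that vanish except on its copies of these nodes. By linearity, some nonzero such input makes all its outgoing messages zero. Let $b$ be the vector this input represents. Every other processor then returns zero, so $Zb$ vanishes at the interface nodes of $p$. This gives $b^tZb=0$, a contradiction.

(2) Put $\kappa=\kappa(ZA)$ and scale $Z$ so that $\kappa^{-1}A^{-1}\preceq Z\preceq A^{-1}$. For a direct sum, pass to the principal submatrices belonging to one copy.

The entries of $Z$ are bounded in modulus by $\max_i(A^{-1})_{ii}\le(N+2)/4$, whereas $\|Z\|\ge(N+2)^2/(\pi^2\kappa)$. Some row of $Z$ therefore has at least $4N/(\pi^2\kappa)$ nonzero entries. After $t$ steps, an output depends on at most $(v+1)^t$ processors, each of which holds two nodes. Hence $2(v+1)^t\ge4N/(\pi^2\kappa)$, which implies the claim. □

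If messages were allowed only between processors sharing an original node, the same proof would give $2t+1\ge N/(5\kappa)$. Communication between distant processors is thus necessary in Theorem 1.

Up to constant factors, Theorem 1 is optimal when $k$ is bounded, by part (1), and when $k\ge\log\log m$, by part (2). In the intermediate range, we have not determined whether $O(k)$ steps and volume $O(m)$ suffice with absolute constants.

The other open question is the set-up. Our proofs use a global minimization and the existence statement (R), and they give no bound on the work or communication needed to compute the preconditioners. It remains to find a counterpart of the parallel factorization algorithm in [13, Section 5].
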